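\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{I}_m}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KCE}{KCE}
\DeclareMathOperator{\dCE}{dCE}
\DeclareMathOperator{\dist}{dist}

\title{Kernel calibration errors in multi-class classification:\\ A sharp comparison with the distance to calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel calibration error ($\KCE$) of a universal matrix-valued kernel vanishes exactly on calibrated models. We determine how far this statement can be made quantitative. A single integral describes all two-sided bounds that a kernel can satisfy in terms of the distance to calibration ($\dCE$). The description is sharp up to rescaling the distance by a constant that does not depend on the number of classes $m$. In particular, for $0<a<1$ some kernel satisfies $\dCE^b\lesssim\KCE\lesssim\dCE^a$ if and only if $b\ge\max\{a+(m+1)/2,\,2a+m/2\}$. This improves the known exponents already for two classes. We also find the sharp bounds for the Mat\'ern, Laplacian, and Gaussian kernels.
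\end{abstract}

\section{Introduction}

Suppose that a hospital sorts incoming patients into four levels of urgency with the help of a probabilistic classifier. Before relying on the reported probabilities, it checks whether they are calibrated, that is, whether they agree with the frequencies of the four levels among patients who receive the same prediction. No trained model passes this check exactly. The hospital needs to know whether a small measured error means that a small correction would make the model calibrated, and whether a large measured error means that no small correction would.

\citet{widmann} introduced the kernel calibration error for such checks, extending a binary measure of \citet{kumar}. Its square has unbiased estimators, and their main theorem states that, for a universal kernel, it is zero if and only if the model is calibrated. The theorem gives no information about non-zero values.

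A reference scale for these values is the distance to calibration of \citet{blasiok}, the smallest mean change of the predictions that yields a calibrated model. For two classes and the Laplacian kernel, their results give
\begin{equation}\label{eq:known}
\dCE^2\lesssim\KCE\lesssim\dCE^{1/2}.
\end{equation}
They also show that the Gaussian kernel admits no polynomial lower bound, and that the ratio of the two exponents is at least $2$ for every measure that sees only predictions and labels. The ratio in \eqref{eq:known} is $4$. For many classes, \citet{ghr} prove that detecting a constant distance to calibration takes exponentially many samples. Further obstacles to estimating or computing the distance are given by \citet{gstt} and \citet{qiao}. To our knowledge, the best bounds attainable by a kernel were not known for any number of classes.

A related literature compares kernel distances with Wasserstein distances \citep{vayer,modeste,colasanto}. Such comparisons concern a convex transport cost, in which mass can be split. A corrected model has to assign one prediction to each input, and this constraint affects the exponents below.

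\section{Our contribution}

For every lower bound $\KCE\ge\omega(\dCE)$ we determine the smallest upper bound that is compatible with it (Theorem~\ref{thm:main}). The optimum is taken over all bounded measurable matrix-valued kernels, and an explicit radial kernel attains it. The only loss is an absolute constant inside $\omega$.

As a consequence we obtain all attainable lower bounds and all attainable pairs of exponents, including the endpoints. For two classes, the exponent $2$ in \eqref{eq:known} can be lowered to any number above $3/2$. With a different kernel, the ratio $4$ can be lowered to any number above $3$. Neither limit can be reached.

We then find the sharp bounds for the kernels in common use (Theorem~\ref{thm:kernels}). The Laplacian kernel of the total variation distance, used in the experiments of \citet{widmann}, has lower exponent $m$. The Euclidean Laplacian kernel has lower exponent $m/2+1$ and the same upper exponent.

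\section{Background}

The main text contains definitions and statements. All proofs are in the appendices.

\subsection{Probabilistic setting}

Let $m\ge2$, let $\Delta^m\subset\R^m$ be the probability simplex, and let $e_1,\dots,e_m$ be its vertices. A \emph{model} consists of an input $X$ in an arbitrary measurable space, a label $Y\in\{1,\dots,m\}$, and a measurable map $g$ with prediction $G=g(X)\in\Delta^m$. We refer to it as $g$, and call it \emph{finite} if $X$ takes finitely many values. It is \emph{calibrated} (in the strong sense) if $\E[e_Y\mid G]=G$ almost surely.

\subsection{Distance to calibration}

\begin{definition}[\citealp{blasiok,ghr}]
The distance to calibration of $g$ is
\[
\dCE[g]=\inf_{\tilde g}\E\|g(X)-\tilde g(X)\|_1\in[0,2],
\]
where $\tilde g$ ranges over the calibrated models for the same pair $(X,Y)$.
\end{definition}

\subsection{Matrix-valued kernels}

A \emph{kernel} is a bounded Borel function $k\colon\Delta^m\times\Delta^m\to\R^{m\times m}$ such that $k(s,t)=k(t,s)^\intercal$ and $\sum_{i,j}u_i^\intercal k(t_i,t_j)u_j\ge0$ for all finite families $t_i\in\Delta^m$, $u_i\in\R^m$. Its calibration error is given by \citep[Lemma~1]{widmann}
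\begin{equation}\label{eq:kce}
\KCE^2[k,g]=\E\big[(e_Y-G)^\intercal k(G,G')(e_{Y'}-G')\big],
\end{equation}
where $(G',Y')$ is an independent copy of $(G,Y)$.

\section{Comparison of calibration measures}

\subsection{Moduli of a kernel}

\begin{definition}
For $\varepsilon,\delta\in[0,2]$, the lower and upper moduli of a kernel $k$ are
\[
\omega_k(\varepsilon)=\inf\{\KCE[k,g]:\dCE[g]\ge\varepsilon\},\qquad
\Omega_k(\delta)=\sup\{\KCE[k,g]:\dCE[g]\le\delta\}.
\]
\end{definition}

These are the best non-decreasing functions with $\omega_k(\dCE)\le\KCE\le\Omega_k(\dCE)$ for all models. In this language, the theorem of \citet{widmann} says that universal kernels have a positive lower modulus.

\begin{proposition}[see Appendix~\ref{app:cor}]\label{prop:qual}
Let $k$ be a continuous kernel. Then $\KCE[k,\cdot]$ vanishes only on calibrated models if and only if $\omega_k(\varepsilon)>0$ for all $\varepsilon\in(0,2]$.
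\end{proposition}

\subsection{Optimal kernels}

Call $\omega\colon[0,2]\to[0,\infty)$ a \emph{modulus} if it is non-decreasing and $\omega(0)=0$. For $r\in(0,1]$ and $\delta\in[0,2]$ put
\begin{equation}\label{eq:J}
W_\omega(r)=\sup_{r\le\varepsilon\le\sqrt r}\frac{\omega(\varepsilon)^2}{\varepsilon^{m+2}},\qquad
J_\omega(\delta)=\bigg(\int_0^1\min\Big\{1,\frac{\delta}{r}\Big\}^2\,W_\omega(r)\dd r\bigg)^{1/2}.
\end{equation}

\begin{theorem}[see Appendices~\ref{app:a} and~\ref{app:b}]\label{thm:main}
There is an absolute constant $c\in(0,1)$ such that the following holds for every $m\ge2$ and every modulus $\omega$.
\begin{enumerate}
\item[(a)] If $J_\omega(1)<\infty$, there is a continuous kernel $k(s,t)=\kappa(s-t)\I$, with $\kappa$ radial, such that every model satisfies
\[
\omega(c\dCE[g])\le\KCE[k,g]\le J_\omega(\dCE[g]).
\]
\item[(b)] If $k$ is any kernel with $\KCE[k,g]\ge\omega(\dCE[g])$ for all finite models, then for every $\delta\in(0,1]$
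\[
\sup\{\KCE[k,g]: g\text{ finite},\ \dCE[g]\le\delta\}\ \ge\ J_{\omega(c\,\cdot)}(\delta).
\]
\end{enumerate}
\end{theorem}

Thus general matrix-valued kernels have no advantage over radial multiples of the identity, beyond the value of $c$. As an example, $\omega(\varepsilon)=\varepsilon^{m/2+1}$ has $W_\omega=1$. For every $m$, part (a) then gives a kernel with $(c\dCE)^{m/2+1}\le\KCE\le(2\dCE)^{1/2}$.

Informally, the supremum in \eqref{eq:J} says that a kernel must resolve all length scales $r\in[\varepsilon^2,\varepsilon]$ to detect a distance $\varepsilon$. The scales below $\varepsilon$ matter because inputs are indivisible. Residuals on a grid of spacing $r$ can almost cancel against smooth functions, although no group of fewer than $\varepsilon/r$ of them has sum zero.

\begin{corollary}[Attainable lower bounds, see Appendix~\ref{app:cor}]\label{cor:one}
Let $\omega$ be a modulus. Some kernel satisfies $\KCE\ge\omega(\dCE)$ for all models if and only if $\int_0^1\omega(\varepsilon)^2\varepsilon^{-m-2}\dd\varepsilon<\infty$.
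\end{corollary}

\begin{corollary}[Attainable exponents, see Appendix~\ref{app:cor}]\label{cor:two}
Let $a\ge0$, $b>0$, and
\[
\beta_m(a)=\max\Big\{a+\frac{m+1}{2},\ 2a+\frac m2\Big\}.
\]
There are a kernel and constants $c_1,c_2>0$ with $c_1\dCE^b\le\KCE\le c_2\dCE^a$ for all models if and only if
\[
0<a<1\text{ and }b\ge\beta_m(a),\qquad\text{or}\qquad a\in\{0,1\}\text{ and }b>\beta_m(a).
\]
The infimum of $b$ is $(m+1)/2$, the infimum of $b/a$ is $2+m/2$, and neither is attained.
\end{corollary}

\subsection{Common kernels}

\begin{theorem}[see Appendix~\ref{app:kernels}]\label{thm:kernels}
Fix $m\ge2$, an inverse bandwidth $\gamma>0$, and a smoothness $\alpha>0$. As $\varepsilon,\delta\to0$, the moduli of $k(s,t)=\kappa(s-t)\I$ have the orders in Table~\ref{tab}, with constants depending only on $m,\gamma,\alpha$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Sharp moduli of common kernels.}\label{tab}
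\begin{tabular}{lll}\toprule
$\kappa(x)$ & $\omega_k(\varepsilon)$ & $\Omega_k(\delta)$\\\midrule
Mat\'ern, $\alpha\ne1$ & $\varepsilon^{\beta_m(\alpha)}$ & $\delta^{\min\{\alpha,1\}}$\\
Mat\'ern, $\alpha=1$ & $\varepsilon^{m/2+2}$ & $\delta\sqrt{\log(1/\delta)}$\\
$\exp(-\gamma\|x\|_2)$ & $\varepsilon^{m/2+1}$ & $\delta^{1/2}$\\
$\exp(-\gamma\|x\|_1)$ & $\varepsilon^{m}$ & $\delta^{1/2}$\\
$\exp(-\gamma\|x\|_2^2)$ & $\exp\big(-\Theta(\varepsilon^{-2}\log(1/\varepsilon))\big)$ & $\delta$\\\bottomrule
\end{tabular}
\end{table}

The Mat\'ern kernels with $0<\alpha<1$ trace out the optimal boundary in Corollary~\ref{cor:two}. The Euclidean Laplacian kernel, $\alpha=1/2$, lies at its corner. For $m=2$ both Laplacian rows reduce to the exponents of \citet{blasiok} in \eqref{eq:known}.

\section{Calibration tests}

The moduli turn estimates of the $\KCE$ into tests of approximate calibration. Let $k(s,t)=\kappa(s-t)\I$, and let $\widehat{\KCE}$ be the $\KCE$ of the empirical distribution of $n$ independent samples. \citet[Theorem~H.1]{widmann} show that, with probability at least $1-\eta$,
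\[
|\widehat{\KCE}-\KCE|<\tau_n:=\sqrt{2\kappa(0)/n}\,\Big(2+\sqrt{2\log(1/\eta)}\Big).
\]
Hence the test that rejects when $\widehat{\KCE}\ge\Omega_k(\delta)+\tau_n$ has level $\eta$ for the hypothesis $\dCE\le\delta$. It has power at least $1-\eta$ against all models with $\dCE\ge\varepsilon$ once $\omega_k(\varepsilon)\ge\Omega_k(\delta)+2\tau_n$. If instead $\Omega_k(\delta)>\omega_k(\varepsilon)$, no threshold separates the two hypotheses, even when the $\KCE$ is known exactly.

By Theorem~\ref{thm:kernels}, the largest tolerance $\delta$ is of order $\varepsilon^{2m}$ for the $\ell_1$ Laplacian kernel and $\varepsilon^{m+2}$ for the Euclidean one. For Mat\'ern kernels with $1/2\le\alpha<1$ it is of order $\varepsilon^{2+m/(2\alpha)}$. We do not claim that these tests have optimal sample complexity.

\section{Conclusion}

We have replaced the qualitative equivalence between calibration and a vanishing kernel calibration error by a description of all quantitative bounds that a kernel can satisfy. The results concern the worst case over models, for a kernel that is fixed in advance. They do not cover bandwidths chosen from the data, and better bounds may hold when the predictions concentrate near a low-dimensional part of the simplex.

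\appendix
\numberwithin{equation}{section}

\section{Notation}

Let $d=m-1$ and $T=\{x\in\R^m:\sum_ix_i=0\}$, a Euclidean space of dimension $d$. Its unit ball has volume $V_d\le2^d$. The letter $C$ denotes absolute constants that may change between occurrences, so polynomial factors in $m$ are absorbed in $C^m$. A \emph{dyadic} number is one of $1,1/2,1/4,\dots$

The residual measure of a model and its Fourier transform are
\[
\mu(A)=\E[(e_Y-G)\mathbf 1_A(G)],\qquad \hat\mu(\xi)=\E[(e_Y-G)e^{i\langle\xi,G\rangle}].
\]
If $\kappa(x)=\int_Te^{i\langle\xi,x\rangle}\Lambda(\xi)\dd\xi$ with $\Lambda\ge0$ even and integrable, then \eqref{eq:kce} becomes
\begin{equation}\label{eq:spec}
\KCE^2[\kappa\I,g]=\int_T\|\hat\mu(\xi)\|_2^2\,\Lambda(\xi)\dd\xi.
\end{equation}

The function $W_\omega$ is Borel, since by monotonicity of $\omega$ its supremum can be restricted to $\sqrt r$ and the rationals in $[r,\sqrt r]$. For $\lambda\in(0,1]$ we have $[\lambda r,\lambda\sqrt r]\subset[\lambda^2r,\lambda\sqrt r]$, and so $W_{\omega(\lambda\cdot)}(r)\le\lambda^{m+2}W_\omega(\lambda^2r)$. A change of variables gives
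\begin{equation}\label{eq:scale}
J_{\omega(\lambda\cdot)}(\delta)\le\lambda^{m/2}J_\omega(\lambda^2\delta)\le\lambda^{m/2}J_\omega(\delta).
\end{equation}
This inequality lets us trade factors $C^m$ for an absolute constant inside $\omega$.

\section{Construction of optimal kernels}\label{app:a}

\subsection{Two elementary bounds}

The first lemma is the binning bound of \citet{blasiok}, stated for $m$ classes.

\begin{lemma}\label{lem:bin}
For every finite Borel partition of $\Delta^m$ into cells $A$ of $\ell_1$-diameter at most $h$, we have $\dCE[g]\le h+\sum_A\|\mu(A)\|_1$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the cell that contains $G$. The prediction $\E[e_Y\mid\mathcal A]$ is a function of $X$ and is calibrated. Its mean distance from $G$ is at most $\E\|G-\E[G\mid\mathcal A]\|_1+\E\|\E[e_Y-G\mid\mathcal A]\|_1$.
\end{proof}

\begin{lemma}\label{lem:up}
Let $\Psi$ be a continuous modulus such that $\Psi(x)/x$ is non-increasing. Let $k(s,t)=\kappa(s-t)\I$ be a kernel with $\kappa(0)\le\Psi(1)^2$ and $2(\kappa(0)-\kappa(s-t))\le\Psi(\|s-t\|_1)^2$. Then $\KCE[k,g]\le5\Psi(\dCE[g])$.
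\end{lemma}

\begin{proof}
Let $\phi$ be the feature map of $\kappa$, so that $\KCE=\|\E[(e_Y-G)\otimes\phi(G)]\|$. Let $\tilde G=\tilde g(X)$ be calibrated, and put $D=\|G-\tilde G\|_1$ and $\delta=\E D$. We may assume $\delta>0$, as otherwise $g$ is calibrated. Subtracting $\E[(e_Y-\tilde G)\otimes\phi(\tilde G)]=0$ gives
\[
\KCE\le\E\big\|(e_Y-G)\otimes(\phi(G)-\phi(\tilde G))\big\|+\E\big\|(\tilde G-G)\otimes\phi(\tilde G)\big\|\le\sqrt2\,\E\Psi(D)+\Psi(1)\delta.
\]
The monotonicity assumptions give $\Psi(D)\le(1+D/\delta)\Psi(\delta)$ and $\Psi(1)\delta\le2\Psi(\delta)$. Hence $\KCE\le5\Psi(\delta)$, and we take the infimum over $\tilde g$.
\end{proof}

\subsection{A Fourier witness of miscalibration}

Let $\mathcal E(R)$ be the average of $\|\hat\mu(\xi)\|_2^2$ over the ball $\{\xi\in T:\|\xi\|_2\le R\}$. The next proof views a random partition as a kernel, as \citet{rr} do. Averaging over rotations and dilations is a standard device of discrepancy theory \citep{beck}.

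\begin{lemma}\label{lem:key}
Let $0<h\le1/2$, $R_0=2m/h$, and $R_1=32m^3/h^2$. If $\dCE[g]\ge3h$, then
\[
C^{-m}h^{m+2}\ \le\ Q:=\frac1{V_d}\int_{\|\xi\|_2\le R_1}\frac{\|\hat\mu(\xi)\|_2^2}{\max\{\|\xi\|_2,R_0\}^m}\dd\xi\ \le\ 2m\int_{R_0}^{2R_1}\mathcal E(R)\frac{\mathrm dR}{R^2}.
\]
\end{lemma}

\begin{proof}
\emph{A random grid.} Choose a uniformly random orthonormal basis $o_1,\dots,o_d$ of $T$. Independently choose $\ell\in[h/(2m),h/m]$ with $\log\ell$ uniform. Partition the affine hull of $\Delta^m$ by a uniformly shifted grid of cubes with these axes and side $\ell$. The cells have $\ell_1$-diameter at most $\sqrt{md}\,\ell\le h$.

The cells that meet $\Delta^m$ lie in $\{x:\sum_ix_i=1,\ \|x\|_1\le2\}$. Projecting on the first $d$ coordinates shows that this set has volume at most $\sqrt m\,4^d/d!$. Since $m^d/d!\le e^m$, there are at most $C^mh^{-d}$ such cells.

\emph{Removing high frequencies.} Jackson's density $\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$ has second moment $12$, and its characteristic function is supported in $[-1,1]$. Take $d$ independent variables with this density, multiply them by $\sqrt d/R_1$, and let $Z\in T$ have them as coordinates in a fixed orthonormal basis. Take $Z$ independent of everything else. Then $\E\|Z\|_2\le\sqrt{12}\,d/R_1$, and the characteristic function of $Z$ vanishes for $\|\xi\|_2>R_1$.

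Put $\mu'(A)=\E[(e_Y-G)\mathbf 1_A(G+Z)]$. Given $G$, $Z$, $\ell$ and the basis, the shifted grid separates $G$ from $G+Z$ with probability at most $\sqrt d\|Z\|_2/\ell$. Since $\|e_Y-G\|_1\le2$, averaging over the grid gives
\[
\E\sum_A\|\mu(A)-\mu'(A)\|_1\le4\cdot\frac{2m\sqrt d}{h}\cdot\frac{\sqrt{12}\,d}{R_1}\le h.
\]
Apply Lemma~\ref{lem:bin}, and then the Cauchy--Schwarz inequality over the cells that meet $\Delta^m$. We obtain
\begin{equation}\label{eq:cs}
3h\le\dCE[g]\le2h+\Big(C^mh^{-d}\,\E\sum_A\|\mu'(A)\|_2^2\Big)^{1/2},
\end{equation}
where the last sum has been extended to all cells.

\emph{The spectrum of the grid.} Two points with difference $x$ share a cell with probability
\[
\E\prod_{j=1}^d\big(1-|\langle x,o_j\rangle|/\ell\big)_+=\E e^{i\langle\Xi,x\rangle},\qquad \Xi=\ell^{-1}\sum_jU_jo_j,
\]
where the $U_j$ are independent with density $(1-\cos u)/(\pi u^2)$. Let $\Lambda$ be the density of $\Xi$, which is radial. Then
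\begin{equation}\label{eq:grid}
\E\sum_A\|\mu'(A)\|_2^2=\int_T\|\hat\mu'\|_2^2\,\Lambda\le\int_{\|\xi\|_2\le R_1}\|\hat\mu\|_2^2\,\Lambda.
\end{equation}
The density of $U_j$ is at most $1/(2\pi)$, so
\[
\Lambda\le(\pi R_0)^{-d}\le\frac{2m}{hV_dR_0^m}.
\]
Moreover $\Prob[|U_j|\ge u]\le4/(\pi u)$, so a union bound gives $\Prob[\|U\|_2\ge u]\le2m^2/u$. For $\|\xi\|_2=R$, the density of $\log\|\Xi\|_2=\log\|U\|_2-\log\ell$ at $\log R$ is
\[
dV_dR^d\Lambda(\xi)=\frac1{\log2}\,\Prob\Big[\frac{Rh}{2m}\le\|U\|_2\le\frac{Rh}m\Big]\le\frac{6m^3}{Rh}.
\]
Together these bounds give $\Lambda(\xi)\le6m^3/(hV_d\max\{\|\xi\|_2,R_0\}^m)$. By \eqref{eq:cs} and \eqref{eq:grid}, $h^2\le C^mh^{-m}Q$, which is the first inequality.

For the second, write $\mathcal E(R)/R^2=V_d^{-1}R^{-m-1}\int_{\|\xi\|_2\le R}\|\hat\mu\|_2^2$ and exchange the integrals. For $u=\max\{\|\xi\|_2,R_0\}\le R_1$ we have $\int_u^{2R_1}R^{-m-1}\dd R\ge u^{-m}/(2m)$.
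\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Let $\kappa_R(x)$ be the average of $\cos\langle\xi,x\rangle$ over the ball of radius $R$ in $T$. With $K=128m^2$ define
\[
\kappa(x)=\int_0^1W_\omega(r)\int_{m/r}^{Km/r}\kappa_R(x)\frac{\mathrm dR}R\dd r.
\]
This function is radial and positive semi-definite on $T$. It is continuous by dominated convergence, since $\kappa(0)=J_\omega(1)^2\log K<\infty$. By \eqref{eq:spec},
\[
\KCE^2[\kappa\I,g]=\int_0^1W_\omega(r)\int_{m/r}^{Km/r}\mathcal E(R)\frac{\mathrm dR}R\dd r.
\]

For the lower bound, let $h=\dCE[g]/4\le1/2$, which we may assume is positive. For $r\in[h^2,h]$ we have $W_\omega(r)\ge\omega(h)^2h^{-m-2}$. Fix $R\in[R_0,2R_1]=[2m/h,\,Km/(2h^2)]$. The $r\in[h^2,h]$ with $m/r\le R\le Km/r$ form the interval
\[
\big[\max\{h^2,m/R\},\ \min\{h,Km/R\}\big].
\]
Its right endpoint is at least twice its left endpoint, so its length is at least $1/R$. Lemma~\ref{lem:key} now yields
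\[
\KCE^2\ge\frac{\omega(h)^2}{h^{m+2}}\int_{R_0}^{2R_1}\mathcal E(R)\frac{\mathrm dR}{R^2}\ge C^{-m}\omega(h)^2.
\]

For the upper bound, if $R\le Km/r$ then
\[
2(1-\kappa_R(x))\le\min\{4,R^2\|x\|_2^2\}\le(Km)^2\min\{1,\|x\|_1/r\}^2.
\]
By \eqref{eq:J}, $J_\omega$ is a continuous modulus and $J_\omega(x)/x$ is non-increasing. Hence Lemma~\ref{lem:up} applies with $\Psi=Km\sqrt{\log K}\,J_\omega$. For an absolute $C_1\ge1$ we have shown that
\[
C_1^{-m}\omega(\dCE/4)\le\KCE\le C_1^mJ_\omega(\dCE).
\]
Apply this to $\omega(\lambda\cdot)$ with $\lambda=C_1^{-4}$, and multiply the resulting kernel by $C_1^{2m}$. By \eqref{eq:scale}, part (a) holds for every $c\le\lambda/4$.\qed

\section{Limits of arbitrary kernels}\label{app:b}

\subsection{Models on parallel segments}

Let $v=e_1-e_2$. For $x\in[0,1]$ and $y\in[0,1)^{m-2}$ define
\[
t(x,y)=\frac{1+x}4e_1+\frac{3-x}4e_2+\frac1{4m}\sum_{i=1}^{m-2}y_i(e_{i+2}-e_2).
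\]
For $m=2$ there is a single value of $y$, of measure one. The first two coordinates of $t(x,y)$ are at least $1/4$, and
\[
\|t(x,y)-t(x',y)\|_1=\frac{|x-x'|}2,\qquad\|t(x,y)-t(x',y')\|_1\ge\frac{\|y-y'\|_1}{4m}.
\]

Take a finite set of \emph{atoms} $z=(x,y)$ and numbers $\rho(z)\in[-1/4,1/4]$. They define a finite model: $X$ is uniform on the atoms, $G=t(X)$, and $\E[e_Y\mid X]=G+\rho(X)v\in\Delta^m$. Given a kernel $k$, let $\Phi(z)=k(\cdot,t(z))v$, an element of its reproducing kernel Hilbert space. Then
\begin{equation}\label{eq:phi}
\KCE[k,g]=\|\E[\rho(X)\Phi(X)]\|.
\end{equation}
The norms of linear combinations of $\Phi$ that we integrate below are measurable, because their squares are finite sums of kernel values.

Let $B$ be the set of atoms on which a calibrated model $\tilde g$ takes the value $u$. Then $\sum_{z\in B}(u-t(z))=v\sum_{z\in B}\rho(z)$, and so
\begin{equation}\label{eq:block}
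\operatorname{cost}(B):=\sum_{z\in B}\|t(z)-u\|_1\ge2\Big|\sum_{z\in B}\rho(z)\Big|.
\end{equation}

For $h\in(0,1]$, take a maximal subset of the torus $[0,1)^{m-2}$ whose points have toroidal $\ell_1$-distance at least $mh$. Let $S_h$ be a uniformly random translate of it. Each point of $S_h$ is uniformly distributed. The segments $t([0,1],y)$, $y\in S_h$, are at mutual distance at least $h/4$. By maximality, the balls of radius $mh$ around $S_h$ cover the torus, and hence
\begin{equation}\label{eq:pack}
|S_h|^{-1}\le\frac{(2mh)^{m-2}}{(m-2)!}\le(2e)^mh^{m-2}.
\end{equation}

\begin{lemma}\label{lem:wit}
Consider any model with $\E[e_Y\mid X]=G+\rho(X)v$. If $\psi\colon\Delta^m\to[-1,1]$ is $L$-Lipschitz for $\|\cdot\|_1$, then $\E[\rho(X)\psi(G)]\le(\frac12+L\sup|\rho|)\dCE[g]$.
\end{lemma}

\begin{proof}
If $\tilde G=\tilde g(X)$ is calibrated, then $\E[(G_1+\rho(X)-\tilde G_1)\psi(\tilde G)]=0$. Hence
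\[
\E[\rho(X)\psi(G)]=\E[(\tilde G_1-G_1)\psi(\tilde G)]+\E[\rho(X)(\psi(G)-\psi(\tilde G))].
\]
Now use $|\tilde G_1-G_1|\le\|\tilde G-G\|_1/2$ and take the infimum over $\tilde g$.
\end{proof}

\subsection{Oscillating residuals}

The first family of models has random signs on a packing, in the spirit of the lower bounds of \citet{ghr}. Orthogonality lets us sum over scales.

\begin{lemma}\label{lem:haar}
Let $k$, $\omega$ and $\delta$ be as in Theorem~\ref{thm:main}(b), and let $\Omega$ be the supremum there. Then
\begin{equation}\label{eq:osc}
\|\Phi(x,y)-\Phi(x',y)\|\le8\Omega\quad\text{whenever }|x-x'|\le4\delta,
\end{equation}
and
\[
\sum_{\text{dyadic }h\le4\delta}\frac{\omega(h/128)^2}{h^{m+1}}\le4(2e)^m\Omega^2.
\]
\end{lemma}

\begin{proof}
Take the two atoms $(x,y)$ and $(x',y)$ with $\rho=1/4$ and $\rho=-1/4$. The constant prediction at their midpoint is calibrated, so $\dCE\le|x-x'|/4$. Now \eqref{eq:phi} gives \eqref{eq:osc}.

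Let $h_0$ be the largest dyadic number not exceeding $4\delta$. For a large integer $N$, let $\Gamma$ be the set of midpoints of the $2^N$ dyadic intervals of length $2^{-N}$ in $[0,1]$. For a dyadic interval $I$, let $\chi_I$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Let $\Phi_I(y)$ be the average of $\chi_I(x)\Phi(x,y)$ over $x\in\Gamma\cap I$. For dyadic $h\in[2^{2-N},h_0]$ put
\[
a_h=\int\sum_{|I|=h}h\|\Phi_I(y)\|^2\dd y.
\]
The functions $|I|^{-1/2}\chi_I$ are orthonormal for the uniform measure on $\Gamma$. On each dyadic interval of length $h_0$, subtract from $\Phi(\cdot,y)$ its value at the left endpoint. This does not change these $\Phi_I$, so Bessel's inequality and \eqref{eq:osc} give $\sum_ha_h\le64\Omega^2$.

Fix one such $h$. Take the atoms $\Gamma\times S_h$ and $\rho(x,y)=\frac h4\sum_{|I|=h}\sigma_{I,y}\chi_I(x)$, with independent uniform signs $\sigma_{I,y}$. Let $P_+$ and $P_-$ be the sets of predictions of the atoms with positive and negative $\rho$. The function
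\[
\psi(s)=\min\{1,\dist(s,P_-)/h\}-\min\{1,\dist(s,P_+)/h\}
\]
takes values in $[-1,1]$ and is $2/h$-Lipschitz. Let $D(x)$ be the distance from $x$ to $(h/2)\Z$. Its average over $\Gamma$ is $h/8$. Every prediction of the opposite sign is at distance at least $D(x)/4$ from $t(x,y)$. Thus $\rho(x,y)\psi(t(x,y))\ge D(x)/16$, and Lemma~\ref{lem:wit} gives $\dCE\ge h/128$ for every outcome of the signs and of $S_h$. Averaging the square of \eqref{eq:phi} over these outcomes and using \eqref{eq:pack}, we get
\[
\omega(h/128)^2\le\E\KCE^2=\frac{h^3a_h}{16|S_h|}\le\frac{(2e)^m}{16}h^{m+1}a_h.
\]
Divide by $h^{m+1}$, sum over $h$, and let $N\to\infty$.
\end{proof}

\subsection{Indivisible residuals}

The second family is a randomized form of sigma-delta quantization \citep{dd}. Other arithmetic obstructions to recalibration are used by \citet{qiao} and \citet{wy}. Write $D_r\Phi(x,y)=\Phi(x+r,y)-\Phi(x,y)$ and
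\[
H_p(r)=\int\!\int_0^{1-pr}\|D_r^p\Phi(x,y)\|^2\dd x\dd y.
\]

\begin{lemma}\label{lem:round}
Let $p\ge1$ be an integer and $c_p=\min\{2^{-p-1},1/128\}$. Suppose that $1/h$ is a multiple of $p!$, and that $q=h/r$ is an integer with $2\le q\le1/h$. For every kernel $k$ there is a finite model with
\[
\dCE[g]\ge c_ph,\qquad\KCE^2[k,g]\le(2e)^mh^{m+2}H_p(r)/r.
\]
\end{lemma}

\begin{proof}
Put $M=1/r$, which is a multiple of $p!\,q$, and $\lambda=2^{-p-2}hq\le2^{-p-2}$. For $-p\le i\le M-1$ let
\[
b_i=\frac{(i+1)(i+2)\cdots(i+p)}{p!\,q}.
\]
The $p$th differences of this sequence equal $1/q$. Its first $p$ terms are zero. Its last $p$ terms are integers, because their numerators contain the factor $M$.

Independently for all $i$ and $y\in S_h$, round $b_i$ at random to $\lfloor b_i\rfloor$ or $\lceil b_i\rceil$, with mean $b_i$. Let $F_{i,y}$ be $b_i$ minus the rounded value. Then $F_{i,y}\in b_i+\Z$ is centred, $|F_{i,y}|\le1$, and $F_{i,y}=0$ unless $0\le i\le M-p-1$. With an independent $\theta$ uniform on $[0,1)$, put $x_i=(i+\theta)r$. Take the atoms $(x_i,y)$, $0\le i<M$, $y\in S_h$, and
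\[
\rho(x_i,y)=\lambda\sum_{j=0}^p(-1)^j\binom pjF_{i-j,y}\ \in\ \lambda\Big(\frac1q+\Z\Big).
\]
This defines a model, since $|\rho|\le2^p\lambda\le1/4$.

\emph{Distance to calibration.} Let $B$ be a level set of a calibrated model, with value $u$. If $|B|\le q/2$, the distance from $|B|/q$ to $\Z$ is $|B|/q$. By \eqref{eq:block}, $\operatorname{cost}(B)\ge2\lambda|B|/q=2^{-p-1}h|B|$.

Suppose that $|B|>q/2$, so that $|B|\ge2$. The atoms whose predictions are at distance less than $h/64$ from $u$ lie on one segment, and their $x$-coordinates differ by less than $h/16=qr/16$. There are at most $\lceil q/16\rceil\le|B|/2$ of them. Hence $\operatorname{cost}(B)\ge h|B|/128$. Summing over the level sets gives $\dCE\ge c_ph$ for every outcome.

\emph{Kernel calibration error.} Since the first and last $p$ of the $F_{i,y}$ vanish, summation by parts gives
\[
\sum_{i=0}^{M-1}\rho(x_i,y)\Phi(x_i,y)=(-1)^p\lambda\sum_{i=0}^{M-p-1}F_{i,y}\,D_r^p\Phi(x_i,y).
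\]
Average the square of \eqref{eq:phi}, first over the independent centred $F_{i,y}$ and then over $\theta$ and $S_h$. Using $\lambda\le h^2/r$, we get
\[
\E\KCE^2\le\Big(\frac{\lambda r}{|S_h|}\Big)^2|S_h|\,\frac{H_p(r)}r\le\frac{h^4H_p(r)}{r|S_h|}.
\]
By \eqref{eq:pack}, some outcome satisfies the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We sum over scales by using the geometry of Hilbert space, as is done for integral criteria in metric embedding theory \citep{tessera,ln}. Let $\Omega$ be the supremum in the statement. For $r\in(0,1]$, let $s(r)$ be the dyadic number in $(r/128,r/64]$, and put $s_0=s(\delta)$.

Apply the parallelogram law to $D_s\Phi(x,y)$ and $D_s\Phi(x+s,y)$, and integrate over $x\in[0,1-2s]$ and $y$. This gives $H_2(s)+H_1(2s)\le4H_1(s)$ for $s\le1/4$. After division by $s^2$ these inequalities telescope, and \eqref{eq:osc} yields
\begin{equation}\label{eq:tele}
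\sum_{\text{dyadic }s\in[s_0,1/64]}\frac{H_2(s)}{s^2}\le\frac{4H_1(s_0)}{s_0^2}\le\frac{C\Omega^2}{\delta^2}.
\end{equation}

Let $\tilde\omega=\omega(\cdot/4096)$ and $\tilde W=W_{\tilde\omega}$. Given $r\le\varepsilon\le\sqrt r$, let $h$ be the dyadic number in $(\varepsilon/32,\varepsilon/16]$. Then
\[
h^2\le r/256<s(r)\le\varepsilon/64<h/2,
\]
so Lemma~\ref{lem:round} applies with $p=2$ and spacing $s(r)$. The model it provides has $\KCE\ge\omega(h/128)\ge\tilde\omega(\varepsilon)$. Since $h\le\varepsilon$, it follows that
\begin{equation}\label{eq:W}
\tilde W(r)\le(2e)^m\frac{H_2(s(r))}{s(r)}\qquad(0<r\le1).
\end{equation}
We have $s(r)=s$ only for $r\in[64s,128s)$. Therefore \eqref{eq:tele} and \eqref{eq:W} give
\begin{equation}\label{eq:large}
\int_\delta^1\frac{\delta^2}{r^2}\tilde W(r)\dd r\le C^m\Omega^2,\qquad \delta\tilde W(\delta)\le C^m\Omega^2.
\end{equation}

It remains to treat $r\le\delta$. Every $\varepsilon\in[r,\sqrt r]$ then lies in $[\delta,\sqrt\delta]$ or in $[r,\delta]$. In the second case, the dyadic $h\in[\varepsilon,2\varepsilon)$ satisfies $r\le h\le2\delta$. Hence
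\[
\tilde W(r)\le\tilde W(\delta)+2^{m+2}\sum_{\text{dyadic }h\le4\delta}\mathbf 1_{\{r\le h\}}\frac{\omega(h/128)^2}{h^{m+2}}.
\]
Integrating, and using Lemma~\ref{lem:haar} and \eqref{eq:large}, we get $\int_0^\delta\tilde W\le C^m\Omega^2$. Thus $J_{\tilde\omega}(\delta)\le C_2^m\Omega$ for an absolute $C_2\ge1$. By \eqref{eq:scale}, part (b) holds for every $c\le C_2^{-2}/4096$.\qed

\section{Consequences}\label{app:cor}

\begin{proof}[Proof of Proposition~\ref{prop:qual}]
Suppose that $\omega_k>0$ on $(0,2]$ and that $\KCE[k,g]=0$. Then $\dCE[g]=0$, so $G$ is an $L^1$-limit of calibrated predictions. Passing to the limit gives $\E[(e_Y-G)f(G)]=0$ for every Lipschitz function $f$. Hence $g$ is calibrated.

Conversely, suppose that $\KCE$ vanishes only on calibrated models, and that $\dCE[g_j]\ge\varepsilon>0$ while $\KCE[k,g_j]\to0$. By compactness, along a subsequence the laws of the prediction--label pairs converge weakly. View the limit as a model with $X=G$. By \eqref{eq:kce} and continuity of $k$ its $\KCE$ is zero, so it is calibrated. Hence the uniformly bounded functions $\hat\mu_j$ tend to zero pointwise. By dominated convergence this contradicts Lemma~\ref{lem:key} with $h=\varepsilon/4$.
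\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
For $\varepsilon\le1$, monotonicity gives $\omega(\varepsilon)^2\varepsilon^{-m-2}\le2^{m+3}\int_\varepsilon^{2\varepsilon}\omega(u)^2u^{-m-3}\dd u$. Hence
\[
\omega(r)^2r^{-m-2}\le W_\omega(r)\le2^{m+3}\int_r^2\omega(u)^2u^{-m-3}\dd u.
\]
Integrating over $r$ shows that $J_\omega(1)<\infty$ is equivalent to the stated condition. That condition is unchanged by rescaling the argument of $\omega$. Necessity follows from Theorem~\ref{thm:main}(b), since kernels are bounded. Sufficiency follows from part (a), applied to $\varepsilon\mapsto\omega(\min\{\varepsilon/c,2\})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $\omega(\varepsilon)=\varepsilon^b$. By Theorem~\ref{thm:main}, the pair $(a,b)$ is attainable if and only if $J_\omega(\delta)=O(\delta^a)$ on $(0,1]$. Here
\[
W_\omega(r)=r^{2\vartheta-1},\qquad\vartheta=\min\Big\{b-\frac{m+1}2,\ \frac b2-\frac m4\Big\}.
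\]
If $\vartheta\le0$, then $J_\omega=\infty$ on $(0,1]$. Otherwise $J_\omega(\delta)$ has order $\delta^\vartheta$ for $\vartheta<1$, order $\delta\sqrt{\log(e/\delta)}$ for $\vartheta=1$, and order $\delta$ for $\vartheta>1$. Finally, $\vartheta\ge a$ is equivalent to $b\ge\beta_m(a)$, and likewise for strict inequalities. The two infima follow from the formula for $\beta_m$.
\end{proof}

\section{Common kernels}\label{app:kernels}

We prove Theorem~\ref{thm:kernels}. Constants in this appendix may depend on $m,\gamma,\alpha$. The Mat\'ern kernel has spectral density $\Lambda(\xi)\propto(\gamma^2+\|\xi\|_2^2)^{-\alpha-d/2}$ on $T$. For $\alpha=1/2$ it equals $\exp(-\gamma\|x\|_2)$.

\subsection{Upper moduli}

For every kernel in Table~\ref{tab}, $(\kappa(0)-\kappa(x))^{1/2}$ has the order shown in the last column, with $\delta=\|x\|_1$. This is immediate for the last three rows. For Mat\'ern kernels, radial symmetry gives
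\[
\kappa(0)-\kappa(x)\asymp\int\min\{1,\|x\|_2\|\xi\|_2\}^2\Lambda(\xi)\dd\xi,
\]
which has the stated order. Lemma~\ref{lem:up} gives the upper bound on $\Omega_k$. For $\alpha=1$ we use it with a multiple of $\Psi(x)=x\sqrt{\log(6/x)}$. The two-atom model that proves \eqref{eq:osc} gives the matching lower bound.

\subsection{Mat\'ern kernels}

Let $\dCE[g]\ge\varepsilon$ and $h=\varepsilon/4$. For $\|\xi\|_2\le R_1$ and $u=\max\{\|\xi\|_2,R_0\}$,
\[
\Lambda(\xi)\gtrsim u^{-m}u^{1-2\alpha}\gtrsim u^{-m}\min\{h^{2\alpha-1},h^{4\alpha-2}\}.
\]
By \eqref{eq:spec} and Lemma~\ref{lem:key}, $\KCE^2\gtrsim h^{m+2}\min\{h^{2\alpha-1},h^{4\alpha-2}\}=h^{2\beta_m(\alpha)}$.

Conversely, fix an integer $p>\alpha$. Then
\[
\|D_r^p\Phi\|^2=2\int\big|e^{ir\langle\xi,v\rangle/4}-1\big|^{2p}\Lambda(\xi)\dd\xi\lesssim r^{2\alpha}.
\]
For small $\varepsilon$, choose $h$ with $1/h$ a multiple of $p!$ and $\varepsilon\le c_ph\le2\varepsilon$. Lemma~\ref{lem:round} gives models with $\dCE\ge\varepsilon$ and $\KCE^2\lesssim h^{m+2}r^{2\alpha-1}$, both for $r=h/2$ and for $r=h^2$. The better of the two has $\KCE\lesssim\varepsilon^{\beta_m(\alpha)}$.

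\subsection{The $\ell_1$ Laplacian kernel}

\emph{Lower bound.} Let $\dCE[g]\ge\varepsilon$ and $\ell=\varepsilon/(4d)$. Partition $\Delta^m$ by a uniformly shifted axis-parallel grid of side $\ell$ in the first $d$ coordinates. There are at most $(3/\ell)^d$ cells, each of diameter at most $2d\ell=\varepsilon/2$. Two points share a cell with probability $\tau(s,t)=\prod_{i\le d}(1-|s_i-t_i|/\ell)_+$. Lemma~\ref{lem:bin} and the Cauchy--Schwarz inequality give $\varepsilon\lesssim\ell^{-d/2}\KCE[\tau\I,g]$.

Write $k_1\preceq k_2$ if $k_2-k_1$ is positive semi-definite. The Fourier transform of $(1-|x|/\ell)_+$ is at most $\min\{\ell,4/(\ell\xi^2)\}\lesssim\ell^{-1}(\gamma^2+\xi^2)^{-1}$. Hence, for a constant $A$,
\[
(1-|x-x'|/\ell)_+\preceq A\ell^{-1}e^{-\gamma|x-x'|}.
\]
Also $1\preceq Ae^{-\gamma|x-x'|}$ on $[0,1]$ for $A$ large enough, because the reproducing kernel Hilbert space $H^1(\R)$ of this kernel contains a function equal to $1$ on $[0,1]$. By the Schur product theorem we may multiply $d$ relations of the first kind and one of the second. This gives $\tau\preceq A^m\ell^{-d}e^{-\gamma\|s-t\|_1}$. Therefore $\varepsilon\lesssim\ell^{-d}\KCE[k,g]$, that is, $\KCE[k,g]\gtrsim\varepsilon^m$.

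\emph{Sharpness.} Identify points of $\Delta^m$ with their first $d$ coordinates, and take Fourier transforms in these coordinates. Let $X=G$ be uniform on $\Delta^m$. Fix a non-zero smooth function $\varphi\ge0$ with compact support in the interior, and let $\zeta=(1,2,\dots,d)$. For small $h$, the residual $\rho(t)v$ with $\rho(t)=h\varphi(t)\cos(\langle\zeta,t\rangle/h)$ defines a model. Lemma~\ref{lem:wit} with $\psi(t)=\cos(\langle\zeta,t\rangle/h)$ and the Riemann--Lebesgue lemma give $\dCE\gtrsim h$.

Let $f$ be the Cauchy density of scale $\gamma$. In these coordinates the spectral density of the kernel is the bounded function
\[
\Lambda(\xi)=\int_\R\prod_{i=1}^mf(\xi_i+u)\dd u,\qquad\xi\in\R^d,\quad\xi_m:=0.
\]
Suppose that $\xi$ is within $1/(4h)$ of $\zeta/h$ or $-\zeta/h$ in the maximum norm. Then $\xi_1,\dots,\xi_m$ are at least $1/(2h)$ apart. For each $u$, all but at most one of the factors are therefore $O(h^2)$. The product is $O(h^{2d})\sum_if(\xi_i+u)$, and so $\Lambda(\xi)\lesssim h^{2d}$. Moreover,
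\[
\|\hat\mu(\xi)\|_2\lesssim h|\hat\varphi(\xi-\zeta/h)|+h|\hat\varphi(\xi+\zeta/h)|\qquad(\xi\in\R^d),
\]
and $\hat\varphi$ decays faster than every power. Hence $\KCE^2\lesssim h^{2+2d}=h^{2m}$. Taking $h$ to be a suitable multiple of $\varepsilon$ gives $\omega_k(\varepsilon)\lesssim\varepsilon^m$.

\subsection{The Gaussian kernel}

\emph{Lower bound.} Let $\dCE[g]\ge\varepsilon$ and $h=\varepsilon/4$. The weight in the definition of $Q$ has integral $O(1)$. By Lemma~\ref{lem:key}, there is a $\xi$ with $\|\xi\|_2\le R_1$ and $\|\hat\mu(\xi)\|_2\gtrsim h^{m/2+1}$.

For multi-indices $j\in\mathbb N_0^m$ let $f_j(t)=t^je^{-\gamma\|t\|_2^2}$. The expansion
\[
e^{-\gamma\|s-t\|_2^2}=\sum_j\frac{(2\gamma)^{|j|}}{j!}f_j(s)f_j(t)
\]
and the bound $|f_j|\le1$ on $\Delta^m$ give
\[
\Big\|\int f_j\dd\mu\Big\|_2\le\min\Big\{2,\ \Big(\frac{|j|}{2\gamma}\Big)^{|j|/2}\KCE\Big\}.
\]
Next, $e^{i\langle\xi,t\rangle}=\sum_jb_jf_j(t)$, where the $b_j$ are the Taylor coefficients of the entire function $\exp(i\sum_l\xi_lz_l+\gamma\sum_lz_l^2)$. Cauchy's estimate on the polydisc of radius $2$ gives $|b_j|\le e^{O(R_1)}2^{-|j|}$. Split the sum at $|j|=AR_1$, for a large constant $A$. Use the second bound in the minimum below this degree, and the first above it. We obtain
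\[
h^{m/2+1}\lesssim e^{O(R_1\log R_1)}\KCE+e^{-R_1}.
\]
Since $R_1\asymp\varepsilon^{-2}$, it follows that $\KCE\ge\exp(-O(\varepsilon^{-2}\log(1/\varepsilon)))$ for small $\varepsilon$.

\emph{Sharpness.} Consider the Chebyshev nodes
\[
\mathcal N_n=\Big\{\frac12+\frac12\cos\frac{(2i-1)\pi}{2n}:1\le i\le n\Big\}.
\]
By Gauss--Chebyshev quadrature, the average over $\mathcal N_n$ of a polynomial of degree less than $2n$ is its integral against the arcsine law. Let $q$ be a large integer. The sets $\mathcal N_{q^2}$ and $\mathcal N_{q(q+1)}$ are disjoint, by parity. Use them as atoms on the segment $y=0$, with $\rho=(q+1)/(8q)$ on the first set and $\rho=-1/8$ on the second. Then $\sum_x\rho(x)P(x)=0$ for all polynomials $P$ of degree less than $2q^2$.

On this segment $v^\intercal kv=2\exp(-\gamma(x-x')^2/8)$. The first $q^2$ terms of the exponential series contribute nothing to \eqref{eq:kce}, so for large $q$
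\[
\KCE^2\le\sum_{l\ge q^2}\frac{(\gamma/8)^l}{l!}\le e^{-q^2\log q}.
\]

It remains to show that $\dCE\gtrsim1/q$. Let $B$ be a level set of a calibrated model, with value $u$. If it has $n_1$ atoms of the first kind and $n_2$ of the second, then
\[
\sum_B\rho=\frac{(n_1-n_2)q+n_1}{8q}.
\]
If $|B|\le q/2$, this has absolute value at least $|B|/(16q)$, whether or not $n_1=n_2$. By \eqref{eq:block}, $\operatorname{cost}(B)\ge|B|/(8q)$.

Suppose that $|B|>q/2$. Call an atom central if $x\in[1/4,3/4]$. The fraction of central atoms tends to $1/3$. In $[1/8,7/8]$, consecutive nodes of either kind are $\gtrsim q^{-2}$ apart. Hence, for a small constant $\eta>0$ and large $q$, an $\ell_1$-ball of radius $\eta/q$ that contains a central atom contains at most $q/4$ atoms. The ball of this radius around $u$ therefore misses either all central atoms or at least half of $B$. In both cases $\operatorname{cost}(B)$ is at least $\eta/(2q)$ times the number of central atoms in $B$.

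Summing over the level sets gives $\dCE\gtrsim1/q$. Choosing $q\asymp1/\varepsilon$ yields $\omega_k(\varepsilon)\le\exp(-c'\varepsilon^{-2}\log(1/\varepsilon))$ for a constant $c'>0$. This completes the proof of Theorem~\ref{thm:kernels}.\qed

\end{document}
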